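# Finiteness and global reconstruction of Lipschitz inclusions in elliptic source problems with one boundary measurement

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of a source of known, nonvanishing strength, supported on an unknown set $E$, from one boundary measurement. The elliptic operator has Lipschitz leading coefficients and a nonnegative zeroth order term. The set has connected complement and a Lipschitz boundary, with known constant $\Lambda$ at a known scale $r$. It need not be connected, star-shaped or smooth, and uniqueness fails in this class. We prove that at most $\exp(Cr^{-n})$ such sets produce the same data, and that this order cannot be improved in general. We also give an algorithm which finds all of them from a fixed finite list of starting points. It alternates between a convex PDE-constrained problem and a local thresholding rule, and each iteration halves the error bound. Accuracy $t$ costs $O(\ln t^{-1})$ convex problems per starting point, and noise of size $\delta$ permits an error $O(|\ln\delta|^{-1/p})$ for some $p>0$.

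## 1 Introduction

The symbols below keep their meaning throughout:

- $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain, and $\Gamma\subset\partial\Omega$ is the observation boundary.
- $D$ is compact, $\Omega'$ is open, and $D\subset\Omega'\Subset\Omega$.
- $L=-\nabla\cdot(\sigma\nabla)+\kappa$, and $q$ is the known source strength.
- $\|\cdot\|$ is the norm of $L^2(\Gamma)$, $N_s(X)=\{x:\operatorname{dist}(x,X)\le s\}$, and $d_H$ is the Hausdorff distance.
- A *$\Lambda$-subgraph in the direction $e$*, $|e|=1$, is a set $\{y:y\cdot e\le g(y-(y\cdot e)e)\}$, where $g:e^\perp\to\mathbb R$ is $\Lambda$-Lipschitz.
- $\mathcal E(r,\Lambda)$ consists of the nonempty compact sets $E\subset D$ such that $\Omega\setminus E$ is connected and, in every ball of radius $r$, $E$ coincides with some $\Lambda$-subgraph.

We always take $\Lambda\ge1$ and $r\le\min\{1,\operatorname{dist}(D,\partial\Omega')\}$. Given $d\in L^2(\Gamma)$, we want to find every $E\in\mathcal E(r,\Lambda)$ with

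$$K\chi_E=d.\tag{1}$$

Here $Kv=u|_\Gamma$ for $v$ supported in $\Omega'$, where

$$Lu=qv\ \text{ in }\Omega,\qquad \sigma\nabla u\cdot\nu=0\ \text{ on }\partial\Omega.\tag{2}$$

Elvetun and Nielsen [5] applied the split Bregman method to total variation (TV) regularization of problems of this kind; their Example 2 is (2) with $L=-\Delta+1$. Their motivation was to separate regions sharply, as is needed when locating ischemia. However, $K$ has a large null space, and standard TV regularization misplaces interior sources. Weighted versions recover position and size well, but in general not the shape [3]. The exact recovery theorems for TV and related convex methods [4,6,7] assume a dual certificate or a structural condition on the unknown source.

The classical theory of (1) mainly concerns the Newtonian potential. Uniqueness holds for star-shaped bodies with a common center [13] and for bodies which are convex in a common direction [15]. Logarithmic stability in such classes, and local results near smooth bodies, are presented in [11]. There are also reconstruction methods for polygons [10] and methods based on planar quadrature domains [8]. For general shapes, uniqueness fails [14].

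This leaves two questions: how large is the ambiguity, and can all solutions be computed without a good initial guess? We answer both for Lipschitz $\sigma$ and $q$, with $q\ne0$ and $\kappa\ge0$. Problem (1) has at most $\exp(Cr^{-n})$ solutions in $\mathcal E(r,\Lambda)$. Each is the limit of a geometrically convergent iteration, started from one of finitely many seeds which do not depend on $d$. We are not aware of earlier results of either kind for general Lipschitz sets, even for the Laplacian.

The results are theoretical. Two parameters of the algorithm come from a compactness argument, and we assume that the state equation is solved exactly.

The remaining sections have the following contents:

- Sect. 2 describes the algorithm.
- Sect. 3 proves a Liouville theorem for two Lipschitz subgraphs, which is the key step.
- Sect. 4 proves convergence, finiteness and stability.
- Sect. 5 shows that the count is sharp and treats a coefficient problem.
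- Sect. 6 summarizes the results.

## 2 A refinement algorithm for source identification

We assume that, for some $\lambda\in(0,1)$:

**𝒜1:** $\Omega$ is Lipschitz, and $\Gamma$ is relatively open and contains a piece of class $C^{1,1}$.

**𝒜2:** $\sigma$ is symmetric and $\lambda^{-1}$-Lipschitz, with $\lambda I\le\sigma\le\lambda^{-1}I$.

**𝒜3:** $0\le\kappa\le\lambda^{-1}$ and $\int_\Omega\kappa\ge\lambda$.

**𝒜4:** On $\Omega'$, $q$ is $\lambda^{-1}$-Lipschitz and $\lambda\le|q|\le\lambda^{-1}$.

Positive constants $C,c,C_0,c_0,p$ depend only on $n,\Omega,\Omega',\Gamma,D,\lambda,\Lambda$. The constants $C_r,c_r,R_1,R_2,R_3$ may also depend on $r$. Put

$$t_0=c_0r,\qquad t_k=2^{-k}t_0,\qquad \delta(t)=\exp(-R_1t^{-p}),\qquad h(t)=t^{p+1}/R_2,$$

and

$$b=2\Lambda+4,\quad b_1=2(1+\Lambda)(b+1),\quad b_2=(1+2\Lambda)(b+2),\quad b_3=b_2+(1+2\Lambda)(b_1+1).$$

The remaining parameters are fixed in Sects. 3 and 4. Let $\mathcal Q_t$ be the standard grid of half-open cubes of diameter $t/2$.

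**Seeds.** Choose a finite set $\mathcal U$ of unit vectors such that every $\Lambda$-subgraph is a $2\Lambda$-subgraph in some direction from $\mathcal U$. Cover $\Omega'$ by balls $B(x_j,r/4)$, $1\le j\le J\le Cr^{-n}$.

A *seed* consists of directions $e_1,\dots,e_J\in\mathcal U$ and a union $P_0$ of cubes of $\mathcal Q_{t_0}$ which meet $D$. We say that $E$ *belongs to* the seed if

- in each $B(x_j,r)$, it coincides with a $2\Lambda$-subgraph in the direction $e_j$, and
- $P_0\triangle E\subset N_{t_0}(\partial E)$.

There are at most $\exp(Cr^{-n})$ seeds. Every $E\in\mathcal E(r,\Lambda)$ belongs to one of them: let $P_0$ consist of the cubes whose centers lie in $E$.

**The convex step.** Given $P$ and $t$, let $Z=N_{bt}(\partial P)$. We solve

$$\min\|Kv-d\|^2\quad\text{over}\quad v=\chi_P+f,\quad |f|\le2,\quad f=0\text{ outside }Z,\tag{3}$$

where $f$ is constant on each cube of the standard grid of side $h(t)$. This is a finite dimensional, box-constrained least squares problem.

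**The local step.** Write $B_M=B(0,M)$ and $B^e=B(b_3e,1)$. Let $\mathcal H_e$ be the family of $2\Lambda$-subgraphs in the direction $e$ with $|g(0)|\le b_2$. Every member has distance at least $b_1$ from $B^e$.

An *input* is a quadruple $(e,\sigma_0,q_0,V)$. Here $e\in\mathcal U$, the coefficients $\sigma_0,q_0$ are constant and satisfy the bounds in 𝒜2 and 𝒜4, and $V\in L^\infty(B_M)$. We say that $H\in\mathcal H_e$ *explains* the input if there is a function $w$ with

$$-\nabla\cdot(\sigma_0\nabla w)=q_0(V-\chi_H)\ \text{ in }B_M,\qquad |w|\le C_0+1\ \text{ in }B_M,\qquad |w|\le\epsilon\ \text{ in }B^e.\tag{4}$$

For each input, select an explaining subgraph if there is one. The *output* is $1$ if the selected subgraph contains the origin, and $0$ in all other cases.

Given $x\in\Omega'$, $t$ and $v$ with $|v|\le3$, we form an input using a rounding parameter $\gamma$:

- $e=e_j$, for the first $j$ with $x\in B(x_j,r/4)$.
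- $(\sigma_0,q_0)$ is the point nearest to $(\sigma(x),q(x))$ in a fixed finite $\gamma$-net of admissible coefficients.
- $V$ consists of the averages of $y\mapsto v(x+ty)$ over the grid cubes of side $\gamma$ which meet $B_M$, rounded to multiples of $\gamma$.

Denote the output by $\Phi_t[v](x)$. Only finitely many inputs can occur. Thus $\Phi_t$ is a look-up in one finite table, which is independent of $t$ and of the data.

---

**Algorithm 1** Refinement from a given seed

1. **for** $k=0,1,2,\dots$ **do**
2. Set $t=t_k$ and $Z=N_{bt}(\partial P_k)$. Stop if more than $R_3t^{1-n}$ cubes of $\mathcal Q_t$ meet $Z$.
3. Let $v_k$ solve (3) with $P=P_k$. Stop if $\|Kv_k-d\|>2\delta(t)$.
4. For each cube of $\mathcal Q_t$ which meets $Z$, with center $x$, include the cube in $P_{k+1}$ exactly when $\Phi_t[v_k](x)=1$. Elsewhere, let $P_{k+1}$ agree with $P_k$.
5. **end for**

---

As in [5], a global PDE-constrained step alternates with a local nonlinear one, and $\Phi_t$ takes the place of the shrinkage operator. All sets in a run lie in $N_{Ct_0}(D)$, which is contained in $\Omega'$ for small $c_0$.

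## 3 Rigidity of Lipschitz subgraphs

We must show that (4) determines the local position of the boundary. The next proof uses the derivative of a harmonic function whose boundary values record which body is outermost. This test function goes back to Novikov and Sretenskii [13,15]. The additional idea is to use the undifferentiated function too, and to compare the two resulting identities.

The comparison rests on Carleson's estimate, see [12]. Let $U$ be the interior of a $\Lambda$-subgraph in the direction $e_n$, and let $\xi\in\partial U$. If $z\ge0$ is harmonic in $U$ and vanishes continuously on $\partial U\cap B(\xi,2s)$, then

$$z\le C(n,\Lambda)\,z(\xi-se_n)\quad\text{in }U\cap B(\xi,s).\tag{5}$$

**Lemma 1** *Let $H_i=\{x_n\le g_i(x')\}$, $i=1,2$, where $g_1,g_2$ are Lipschitz. Suppose that $w$ is bounded, vanishes outside $H_1\cup H_2$, and satisfies $-\Delta w=\chi_{H_1}-\chi_{H_2}$ in $\mathbb R^n$. Then $H_1=H_2$.*

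*Proof* In this proof, $\Lambda\ge1$ is a common Lipschitz constant. Put

$$f=\chi_{H_1}-\chi_{H_2},\qquad g=\max(g_1,g_2),\qquad F=H_1\cup H_2,\qquad U=\operatorname{int}F.$$

If $f=1$ or $f=-1$ throughout a ball of radius $s$, the oscillation of $w$ on that ball is at least $s^2/(2n)$. Since $w$ is bounded and the graphs are Lipschitz, it follows that $T=\sup|g_1-g_2|<\infty$.

*Step 1: a weight.* Fix $\rho>T$ and $\xi_0\in\partial U$. Let $\zeta$ be the Green function of $U^*=U+2\rho e_n$ with pole $\xi_0+\rho e_n$. It is positive and harmonic within distance $\rho/(1+\Lambda)$ of $F$. Hence

$$|\nabla\zeta|\le C\rho^{-1}\zeta\quad\text{on }F,\tag{6}$$

with $C$ independent of $\rho$. The complement of $U^*$ contains an infinite cone. Comparison with the Green function of the complement of that cone gives $\zeta(x)=O(|x|^{2-n-\beta})$ at infinity, for some $\beta>0$.

We claim that $\zeta$ is integrable over the strip $Y=\{g-\rho<x_n<g+2\rho\}$. Let $z_R$ be the Green potential in $U^*$ of $\chi_{Y\cap B(0,R)}$, extended by zero. It tends to zero at infinity, satisfies $-\Delta z_R\le1$, and attains its maximum $m$ at a point of $\overline Y$. It vanishes on a fixed fraction $\theta$ of the ball of radius $4\rho$ about that point. The mean value inequality gives
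$$m\le(1-\theta)m+C\rho^2.$$
Evaluating $z_R$ at the pole and letting $R\to\infty$ proves the claim. Together with (6), this shows that

$$\int|f|\zeta\,dx<\infty,\qquad \int\zeta(x',g(x'))\,dx'<\infty.\tag{7}$$

*Step 2: two identities.* Consider the open sets $A_\pm=\{x':\pm(g_1-g_2)(x')>0\}$. Prescribe the values $\pm\zeta$ on the part of $\partial U$ above $A_\pm$, and $0$ on the rest. Let $\psi$ be the integral of these values against harmonic measure in $U$. Then $|\psi|\le\zeta$. The functions
$$z_\pm=\zeta\mp\psi$$
are nonnegative and harmonic in $U$, and $z_\pm$ vanishes continuously on the boundary above $A_\pm$.

For $0<s<\rho$, put $\psi_s(x)=\psi(x-se_n)$, and let $\phi$ be either $\psi_s$ or $\partial_n\psi_s$. Then $\phi$ is harmonic near $F$. Interior estimates and Harnack's inequality give

$$|\phi|+(1+\operatorname{dist}(\cdot,\partial F))|\nabla\phi|\le C_s\zeta\quad\text{on }F.$$

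Let $\eta_R$ be a standard cutoff between $B(0,R)$ and $B(0,2R)$. Since $w$ is bounded and supported in $F$,

$$\int f\phi\eta_R=-\int_F w\,(\phi\Delta\eta_R+2\nabla\phi\cdot\nabla\eta_R)=O(R^{-\beta}\ln R).$$

Thus $\int f\phi=0$. For $\phi=\partial_n\psi_s$ we carry out the integration in $x_n$. In both cases we then let $s\to0$, using (6), (7) and dominated convergence. This gives

$$\int f\psi\,dx=0,\qquad \int_{A_+\cup A_-}\big[\psi(x',g_1(x'))-\psi(x',g_2(x'))\big]dx'=0.\tag{8}$$

*Step 3: comparison.* Write $x^{\rm out}=(x',g(x'))$ and $x^{\rm in}=(x',\min(g_1,g_2)(x'))$, and define

$$I=\sum_\pm\int_{A_\pm}z_\pm(x^{\rm in})\,dx'.$$

On $A_\pm$, the second integrand in (8) equals $\zeta(x^{\rm out})-\zeta(x^{\rm in})+z_\pm(x^{\rm in})$. By (6),

$$I=\int\big[\zeta(x^{\rm in})-\zeta(x^{\rm out})\big]dx'\le\frac C\rho\int|f|\zeta.\tag{9}$$

Now fix $x'\in A_\pm$ and let $\ell=|g_1(x')-g_2(x')|\le T$. The ball of radius $\ell/(2\Lambda)$ about $x'$ lies in $A_\pm$. Apply (5) with $s=\ell/(4\Lambda)$, followed by Harnack's inequality. We obtain $z_\pm\le Cz_\pm(x^{\rm in})$ on the whole segment from $x^{\rm in}$ to $x^{\rm out}$.

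Above $A_\pm$ we have $f\psi=|f|(\zeta-z_\pm)$. The first identity in (8) therefore gives

$$\int|f|\zeta=\sum_\pm\int_{A_\pm\times\mathbb R}|f|z_\pm\le CT\,I.\tag{10}$$

The constants in (9) and (10) depend only on $n$ and $\Lambda$. For large $\rho$, these inequalities force the finite number $\int|f|\zeta$ to vanish. Hence $g_1=g_2$. ∎

The next lemma is a compactness step of the kind familiar from regularity theory.

**Lemma 2** *For each $C_0$ there are $M>b_3+1$ and $\epsilon\in(0,1)$ such that any two subgraphs which explain the same input satisfy $|g_1(0)-g_2(0)|\le1/4$.*

*Proof* Otherwise there are counterexamples with $M\to\infty$ and $\epsilon\to0$. Subtracting the two equations (4) eliminates $V$. Pass to a subsequence on which $e$ is fixed and the coefficients converge. By the Arzelà–Ascoli theorem and interior estimates, we may also assume that the graphs, and the differences of the two solutions, converge locally uniformly.

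In the limit we have distinct $H_1,H_2\in\mathcal H_e$ and a bounded $w$ with

$$-\nabla\cdot(\sigma_0\nabla w)=q_0(\chi_{H_1}-\chi_{H_2})\ \text{ in }\mathbb R^n,\qquad w=0\ \text{ in }B^e.$$

The complement of $H_1\cup H_2$ is connected and contains $B^e$. By analyticity, $w$ vanishes there.

Divide by $q_0$ and change variables linearly so that $\sigma_0=I$. Both sets remain invariant under addition of a common open convex cone, so they are Lipschitz subgraphs in a common direction. This contradicts Lemma 1. ∎

## 4 Convergence of the algorithm

We use the standard interior estimates and Harnack inequality of [9], and three facts from [1, Theorems 1.7, 1.10 and Sect. 5].

(i) *Cauchy stability.* There are a ball $B_0\Subset\Omega\setminus\overline{\Omega'}$ and constants $C,c$ such that the solution of (2), for $|v|\le3$, satisfies $\sup_{B_0}|u|\le C\|Kv\|^{c}$. The estimate in [1] uses the $H^{1/2}$ norm of the trace. Our form follows by interpolation and $H^2$ regularity near the $C^{1,1}$ piece of $\Gamma$.

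(ii) *Three balls.* There is $\vartheta\in(0,1)$ such that, if $Lu=0$ in $B(x,4s)\subset\Omega$, then

$$\sup_{B(x,2s)}|u|\le C\Big(\sup_{B(x,s)}|u|\Big)^{\vartheta}\Big(\sup_{B(x,4s)}|u|\Big)^{1-\vartheta}.$$

(iii) *Connectedness.* In a connected Lipschitz domain, the points at distance more than $s$ from the boundary form a connected set. This holds for $s$ up to a fixed multiple of the Lipschitz scale, the multiple depending on the Lipschitz constant.

The first lemma shows that a thin source with very small data has a potential of order $t^2$ everywhere in $\Omega'$.

**Lemma 3** *There are $C_0,p,R_1$ such that the following holds for small $c_0$. Let $E\in\mathcal E(r,\Lambda)$ and $t\le t_0$. Suppose that $|f|\le3$, that $f$ is supported in $N_{(b+1)t}(\partial E)$, and that $\|Kf\|\le3\delta(t)$. Then the solution $w$ of (2) with source $f$ satisfies*

$$|w|\le t^3\ \text{ on }\{x\in\Omega':\operatorname{dist}(x,E)\ge b_1t\},\qquad |w|\le C_0t^2\ \text{ on }\Omega'.\tag{11}$$

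*Proof* Standard estimates give $|w|\le C$ in $\Omega$. Fix $x$ in the first set in (11). We join $B_0$ to $x$ by a chain of balls, each contained in the double of its predecessor. Their fourfold enlargements will lie in $\Omega$ and avoid $\operatorname{supp}f$.

If $\operatorname{dist}(x,E)<r/4$, let $e$ be the direction of a subgraph representing $E$ in $B(x,r)$. For $0\le s\le r/4$, the distance from $x+se$ to $E$ is at least

$$\ell(s)=\frac{\operatorname{dist}(x,E)+s}{1+\Lambda}\ge2(b+1)t.$$

Along this segment we use $O(\ln t^{-1})$ balls of radius $\ell(s)/10$. Its far end has distance at least $cr$ from $\partial(\Omega\setminus E)$. By (iii), this end can be joined to $B_0$ by at most $C_r$ balls of radius comparable to $r$. These avoid $\operatorname{supp}f$ when $c_0$ is small. If $\operatorname{dist}(x,E)\ge r/4$, only the second part of the chain is needed.

Apply (i), and then (ii) along the chain. This gives

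$$|w(x)|\le C\,(3\delta(t))^{c_rt^{p_0}},$$

with $p_0$ independent of $r$. The first bound in (11) follows with $p=p_0+1$ and $R_1$ large.

Let $m=\sup_{\Omega'}|w|$, and assume that $m>t^3$. Since $\kappa\ge0$, the maximum principle shows that $m$ is attained at a point $x_0\in N_{(b+1)t}(\partial E)$. We may assume that $w(x_0)=m$.

For a suitable $s=Ct$, the ball $B(x_0,s)$ contains a point at distance at least $b_1t$ from $E$. The function $m-w$ is nonnegative in $B(x_0,4s)\subset\Omega'$, vanishes at $x_0$, and satisfies $|\nabla\cdot(\sigma\nabla(m-w))|\le C$. Harnack's inequality with a right-hand side gives

$$m-t^3\le\sup_{B(x_0,s)}(m-w)\le Ct^2.\qquad∎$$

Although $\delta(t)$ is exponentially small, a grid of polynomial size suffices in (3). The proof iterates an interior estimate, a device used in [2].

**Lemma 4** *For sufficiently large $R_2$, the following holds. Let $E\in\mathcal E(r,\Lambda)$ and $t\le t_0$, and let $|f|\le1$ be supported in $N_t(\partial E)$. Then there is $f_h$, piecewise constant on the grid of side $h=h(t)$ and supported in $N_{2t}(\partial E)$, with $|f_h|\le2$ and $\|K(f-f_h)\|\le\delta(t)$.*

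*Proof* For $\|\psi\|\le1$, let $z$ solve $Lz=0$ with $\sigma\nabla z\cdot\nu=\psi\chi_\Gamma$, and put $\phi=qz$. Then

$$(Kf,\psi)=\int f\phi,\qquad |\phi|\le C\ \text{ on }\Omega'.\tag{12}$$

Interior gradient estimates and 𝒜4 give
$$|\nabla\phi(x)|\le Cs^{-n-1}\|\phi\|_{L^1(B(x,s))}$$
whenever $B(x,s)\subset\Omega'$ and $s\le1$.

Let $\Pi$ denote averaging over the grid cubes. If $S$ is a union of cubes with $N_s(S)\subset\Omega'$, Poincaré's inequality and Fubini's theorem yield

$$\|\phi\|_{L^1(S)}\le\|\Pi\phi\|_{L^1(S)}+\frac{Ch}{s}\|\phi\|_{L^1(N_s(S))}.$$

Take $s=2Ch$. Let $S_0$ consist of the cubes meeting $N_t(\partial E)$, and $S_{j+1}$ of those meeting $N_s(S_j)$. For $m=\lfloor ct/h\rfloor$ we have $S_m\subset N_{2t}(\partial E)$. Iteration gives

$$\int f\phi\le\|\phi\|_{L^1(S_0)}\le2\|\Pi\phi\|_{L^1(S_m)}+C2^{-m}.$$

Let $\mathcal B$ be the compact convex set of piecewise constant functions supported in $S_m$ and bounded by $2$. The support function of $K\mathcal B$ at $\psi$ is $2\|\Pi\phi\|_{L^1(S_m)}$. Hence $\operatorname{dist}(Kf,K\mathcal B)\le C2^{-m}$. Since $t/h=R_2t^{-p}$, this is at most $\delta(t)$ for large $R_2$. ∎

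We now fix $C_0$ by Lemma 3, and then $M$ and $\epsilon$ by Lemma 2. None of them depends on $r$.

**Lemma 5** *The following holds for sufficiently small $\gamma$ and $c_0$, both independent of $r$. Let $E\in\mathcal E(r,\Lambda)$ belong to the seed in use, let $|v|\le3$, and let $f=v-\chi_E$ satisfy the hypotheses of Lemma 3. Then*

$$\Phi_t[v](x)=\chi_E(x)\quad\text{whenever}\quad t/4<\operatorname{dist}(x,\partial E)\le(b+2)t.$$

*Proof* Let $(e,\sigma_0,q_0,V)$ be the input at $x$. For small $c_0$, the set $(E-x)/t$ coincides in $B(0,r/(2t))\supset B_{2M}$ with a $2\Lambda$-subgraph $H_E$ in the direction $e$. Its graph function $g_E$ satisfies $1/4<|g_E(0)|\le b_2$. We show that $H_E$ explains the input.

Let $w$ be as in Lemma 3, and put $\hat w(y)=t^{-2}w(x+ty)$ and $\hat v(y)=v(x+ty)$. By (11),

$$|\hat w|\le C_0\ \text{ in }B_{2M},\qquad |\hat w|\le t\ \text{ in }B^e.$$

In $B_{2M}$ we have

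$$-\nabla\cdot(\sigma(x+ty)\nabla\hat w)+t^2\kappa(x+ty)\hat w=q(x+ty)(\hat v-\chi_{H_E}).$$

Interior estimates bound $\hat w$ in $W^{2,2n}(B_M)$. Therefore the function

$$G=q_0(\hat v-\chi_{H_E})+\nabla\cdot(\sigma_0\nabla\hat w)$$

has norm at most $C(\gamma+t)$ in $L^{2n}(B_M)$.

Let $w_1\in H_0^1(B_M)$ solve
$$-\nabla\cdot(\sigma_0\nabla w_1)=G+q_0(V-\hat v).$$
The contribution of $G$ to $\sup|w_1|$ is at most $C(\gamma+t)$. The Green functions of $B_M$, taken over all poles and all admissible $\sigma_0$ and extended by zero, form a precompact subset of $L^1(\mathbb R^n)$. They are thus uniformly approximated in $L^1$ by their averages on the $\gamma$-grid. It follows that the contribution of $V-\hat v$ tends to zero with $\gamma$, uniformly over $|\hat v|\le3$.

Choose $\gamma$ and $c_0$ so that $t+\sup|w_1|\le\epsilon$. Then $\hat w+w_1$ satisfies (4) with $H=H_E$.

By Lemma 2, the selected subgraph satisfies $|g(0)-g_E(0)|\le1/4$. Thus $g(0)$ and $g_E(0)$ have the same sign, and the output is $\chi_E(x)$. ∎

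We can now prove the main results.

**Theorem 1** *Assume 𝒜1–𝒜4. Choose the parameters as above, with $R_3$ sufficiently large, and let $d\in L^2(\Gamma)$.*

*(a) Suppose that $E\in\mathcal E(r,\Lambda)$ and $\|K\chi_E-d\|\le\delta(t_k)$. Then the run from any seed to which $E$ belongs completes iterations $0,\dots,k$, and*

$$P_{k+1}\triangle E\subset N_{t_{k+1}}(\partial E),\qquad d_H(\partial P_{k+1},\partial E)\le2(1+\Lambda)t_{k+1}.\tag{13}$$

*In particular, every solution of (1) in $\mathcal E(r,\Lambda)$ is the limit of one of at most $\exp(Cr^{-n})$ runs.*

*(b) Any run which completes iteration $k$ satisfies $\|K\chi_{P_{k+1}}-d\|\le C_rt_k$. If it never stops, $\chi_{P_k}$ converges in $L^1$ to a characteristic function $v$ with $Kv=d$.*

*(c) Iterations $0,\dots,k$ of a run use $k+1$ convex problems, each with at most $C_rt_k^{-n(p+1)}$ unknowns, and at most $C_rt_k^{1-n}$ table look-ups.*

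*Proof* (a) Suppose that $P\triangle E\subset N_t(\partial E)$, with $t\le t_0$. Then $\partial P\subset N_t(\partial E)$. Conversely, let $\xi\in\partial E$, and let $e$ be the direction of a $\Lambda$-subgraph representing $E$ near $\xi$. The two points $\xi\pm2(1+\Lambda)te$ lie outside $N_t(\partial E)$, and exactly one of them is in $E$. Hence exactly one is in $P$, and the segment between them meets $\partial P$. It follows that

$$d_H(\partial P,\partial E)\le2(1+\Lambda)t,\qquad N_{2t}(\partial E)\subset Z\subset N_{(b+1)t}(\partial E).\tag{14}$$

We prove $P_j\triangle E\subset N_{t_j}(\partial E)$ by induction. It holds for $j=0$. Assume it for some $j\le k$, and write $t=t_j$. By (14) and the Lipschitz character of $E$, at most $C_rt^{1-n}$ cubes meet $Z$. The test in line 2 is therefore passed if $R_3$ is large.

Apply Lemma 4 to $\chi_E-\chi_{P_j}$. It gives a competitor in (3) with misfit at most $\delta(t)+\delta(t_k)\le2\delta(t)$. So the test in line 3 is passed, and $\|K(v_j-\chi_E)\|\le3\delta(t)$. Moreover, $|v_j-\chi_E|\le3$, and this difference is supported in $N_{(b+1)t}(\partial E)$.

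Let $\xi\in P_{j+1}\triangle E$. Its cube must meet $Z$, so the center $x$ of the cube lies within $(b+2)t$ of $\partial E$. There are two cases.

- If $\Phi_t[v_j](x)\ne\chi_E(x)$, Lemma 5 gives $\operatorname{dist}(x,\partial E)\le t/4$.
- Otherwise $\chi_E(x)\ne\chi_E(\xi)$, and the segment from $x$ to $\xi$ meets $\partial E$.

Since $|x-\xi|\le t/4$, both cases give $\operatorname{dist}(\xi,\partial E)\le t/2$. This completes the induction, and (14) gives the second part of (13).

(b) The functions $\chi_{P_k}$, $\chi_{P_{k+1}}$ and $v_k$ are uniformly bounded and agree outside the cubes meeting $Z$. By line 2, these cubes have total volume at most $C_rt_k$. By (12), $K$ is bounded on $L^1(\Omega')$. Both claims now follow from line 3 and $\sum t_k<\infty$.

(c) The number of unknowns in iteration $j$ is at most $|\Omega|h(t_j)^{-n}$. The number of look-ups is at most $R_3\sum_{j\le k}t_j^{1-n}$. ∎

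We do not claim that every limit in (b) lies in $\mathcal E(r,\Lambda)$. The list of limits contains all solutions in that class, and each of its entries reproduces the data.

**Theorem 2** *Assume 𝒜1–𝒜4. If $E_1,E_2\in\mathcal E(r,\Lambda)$ belong to the same seed and $\|K\chi_{E_1}-K\chi_{E_2}\|\le\delta$, where $0<\delta<1/2$, then*

$$d_H(\partial E_1,\partial E_2)+|E_1\triangle E_2|\le C_r|\ln\delta|^{-1/p}.\tag{15}$$

*For every $d$, problem (1) has at most $\exp(Cr^{-n})$ solutions in $\mathcal E(r,\Lambda)$. It has at most countably many solutions in the union of all these classes.*

*Proof* If $\delta>\delta(t_0)$, (15) holds for large $C_r$. Otherwise, let $k$ be the largest index with $\delta\le\delta(t_k)$. Then $t_k\le C_r|\ln\delta|^{-1/p}$.

Run the algorithm from the common seed with $d=K\chi_{E_1}$. By Theorem 1(a), the same set $P_{k+1}$ satisfies (13) for both $E_1$ and $E_2$. Since $|N_t(\partial E_i)|\le C_rt$, this proves (15).

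Letting $\delta\to0$ shows that at most one solution belongs to each seed. For the last claim, it suffices to consider the classes $\mathcal E(1/j,j)$ for large integers $j$. ∎

The same choice of $k$ in Theorem 1(a) gives the reconstruction error $O(|\ln\delta|^{-1/p})$ for data with noise level $\delta$.

*Remark 1* The Newtonian problem is included. Take $\sigma=I$, $q=1$, and $\kappa=0$ on a ball $B$ with $\Omega'\Subset B\Subset\Omega$. If two subsets of $D$ have the same Newtonian potential near infinity, the difference of their potentials is supported in $B$ and solves (2). They therefore have the same data.

## 5 Examples

### 5.1 Example 1: the count is sharp

Let $L=-\Delta+\kappa$, let $\kappa>0$ and $q$ be constant, and let $D$ have interior points. This covers the state equation of Example 2 in [5]. We show that, for $\Lambda\ge\Lambda_0(n)$ and small $r$, some data have at least $\exp(cr^{-n})$ solutions in $\mathcal E(r,\Lambda)$. The construction adapts the exchange of discs and annuli in [14].

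Let $\psi>0$ be the radial solution of $L\psi=0$ with $\psi(0)=1$. Suppose that $f$ is radial about $a$, is supported in a ball in $D$, and satisfies $\int f(x)\psi(x-a)\,dx=0$. The mean value property and (12) then give $Kf=0$.

Take $|a_1-a_2|=3s/2$ and the shells
$$S_i=\{s\le|x-a_i|\le(1+\tau)s\},$$
where $\tau=\tau(n)$ is small. Choose closed balls $B_i$, centered at $a_i$, so that $\chi_{S_i}-\chi_{B_i}$ satisfies the condition above. For small $s$, their radii are comparable to $s$ and less than $s/4$. Put

$$E_1=\overline{S_1\setminus S_2}\cup B_2,\qquad E_2=\overline{S_2\setminus S_1}\cup B_1.$$

Almost everywhere,
$$\chi_{E_1}-\chi_{E_2}=(\chi_{S_1}-\chi_{B_1})-(\chi_{S_2}-\chi_{B_2}),$$
so the two sets have the same data.

The shells cross transversally, and each cuts the other open. Hence each $E_i$ has connected complement and is Lipschitz at a scale $cs$, with a constant depending only on $n$. Take $s=Cr$ and place $m\ge cr^{-n}$ well separated copies of this configuration in $D$. Choosing $E_1$ or $E_2$ in each copy gives $2^m$ sets with the same data.

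*Remark 2* The same mean value argument shows why two of our hypotheses are needed. If the complement may be disconnected, concentric shells give a continuum of solutions. If $\kappa$ may be negative, a ball of suitable radius has zero data, and so do its translates in $D$.

### 5.2 Example 2: an absorbing inclusion

Assume 𝒜1–𝒜3, and fix $\varphi\in L^2(\partial\Omega)$ with $\varphi\ge0$ and $\varphi\ne0$. Let $u_E$ solve

$$Lu_E+\chi_Eu_E=0\ \text{ in }\Omega,\qquad \sigma\nabla u_E\cdot\nu=\varphi\ \text{ on }\partial\Omega.$$

The unknown set now enters through a coefficient.

**Corollary 1** *At most $\exp(Cr^{-n})$ sets $E\in\mathcal E(r,\Lambda)$ have the same trace $u_E|_\Gamma$. Here $C$ also depends on $\varphi$.*

*Proof* The comparison principle gives $u_D\le u_E\le u_\emptyset$. By the strong maximum principle and interior estimates, $u_E$ is bounded above, bounded away from zero, and Lipschitz on $\Omega'$, uniformly in $E$. The difference $w=u_{E_1}-u_{E_2}$ has zero conormal derivative and solves

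$$(L+\chi_{E_1})w=-u_{E_2}(\chi_{E_1}-\chi_{E_2}).$$

This has the form (2), and 𝒜1–𝒜4 hold with a $\lambda$ independent of the two sets. The seeds depend on the coefficients only through $\lambda$. By Theorem 2, two sets with the same trace and a common seed coincide. ∎

## 6 Conclusions

One boundary measurement does not determine a general Lipschitz inclusion. Under 𝒜1–𝒜4, however, it leaves at most $\exp(Cr^{-n})$ possibilities in $\mathcal E(r,\Lambda)$, and this order is attained for the model in [5].

All these possibilities can be computed. The search over seeds takes place once, at a scale which is independent of the desired accuracy. After that, one convex PDE-constrained problem and one pass of a fixed local filter halve the error bound.

We have not determined the best exponent in (15), or explicit values of $M$ and $\epsilon$. A practical method would need such values and a cheaper realization of the filter.

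## References

1. Alessandrini, G., Rondi, L., Rosset, E., Vessella, S.: The stability for the Cauchy problem for elliptic equations. Inverse Probl. **25**, 123004 (2009)
2. Bebendorf, M., Hackbusch, W.: Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer. Math. **95**, 1–28 (2003)
3. Burger, M., Elvetun, O.L., Nielsen, B.F.: Weighted total variation regularization for inverse problems with significant null spaces. arXiv:2512.04729 (2025)
4. De Castro, Y., Duval, V., Petit, R.: Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709 (2023)
5. Elvetun, O.L., Nielsen, B.F.: The split Bregman algorithm applied to PDE-constrained optimization problems with total variation regularization. Comput. Optim. Appl. **64**, 699–724 (2016)
6. Elvetun, O.L., Nielsen, B.F.: Box constraints and weighted sparsity regularization for identifying sources in elliptic PDEs. arXiv:2206.06069 (2022)
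7. Elvetun, O.L., Nielsen, B.F.: Directionally weighted total variation for inverse problems. arXiv:2607.03054 (2026)
8. Gerber-Roth, A., Munnier, A., Ramdani, K.: A reconstruction method for the inverse gravimetric problem. SMAI J. Comput. Math. **9**, 197–225 (2023)
9. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer, Berlin (2001)
10. Ikehata, M.: Reconstruction of a source domain from the Cauchy data. Inverse Probl. **15**, 637–645 (1999)
11. Isakov, V.: Inverse Source Problems. American Mathematical Society, Providence (1990)
12. Jerison, D.S., Kenig, C.E.: Boundary behavior of harmonic functions in non-tangentially accessible domains. Adv. Math. **46**, 80–147 (1982)
13. Novikov, P.S.: Sur le problème inverse du potentiel. Dokl. Akad. Nauk SSSR **18**, 165–168 (1938)
14. Sakai, M.: A moment problem on Jordan domains. Proc. Am. Math. Soc. **70**, 35–38 (1978)
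15. Sretenskii, L.N.: On the uniqueness of the determination of the shape of an attracting body from the values of its external potential. Dokl. Akad. Nauk SSSR **99**, 21–22 (1954)
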